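# Minimax Rates for Calibrating a Computer Model to a Randomly Perturbed Reality, without Identification Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares calibration converges at rate $n^{-1/2}$ when the simulator is twice differentiable in a finite-dimensional parameter and the calibration criterion has a unique nondegenerate minimum. This paper determines what can be achieved without these conditions. The simulator is known, and its outputs form any compact class bounded in the Sobolev space $H^\beta([0,1]^p)$, $\beta>p/2$. The physical reality is an unknown continuous mean plus a Matérn Gaussian perturbation of smoothness $\nu$, whose variance may be arbitrarily small but is fixed. The errors are sub-Gaussian. For independent uniform designs, and for low-discrepancy fixed designs under extra smoothness, least squares estimates the best-fitting simulator output at rate
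$$n^{-\beta(\beta+\nu)/\{(2\nu+p)(\beta+\nu+p)\}}\quad\text{if }\beta<\nu+p,$$
and at rate $n^{-1/2}$ if $\beta>\nu+p$. In the worst case over simulators and means, no estimator and no non-adaptive design does better. The result extends to classes of smaller entropy. If the mean and the Gaussian error law are known and the design is evenly spread, the optimal rate for $\beta<\nu+p$ improves to $n^{-\beta/(2\nu+2p)}$, and projecting a posterior draw attains it.

## 1 Introduction

A computer model, or simulator, $\eta(x,\theta)$ is calibrated by choosing $\theta$ so that it matches observations
$$y_i=\zeta(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
of a physical reality $\zeta$. Since no simulator is exact, Kennedy and O'Hagan (2001) added a discrepancy function and modeled it by a Gaussian process. The frequentist theory takes as its target the value $\theta_0$ that brings $g_\theta=\eta(\cdot,\theta)$ closest to $\zeta$ in $L_2$.

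Wong, Storlie and Lee (2017), hereafter WSL, proved that the least squares estimate satisfies $\|g_{\hat\theta}-g_{\theta_0}\|_n=O_p(n^{-1/2})$, with the same rate for $\hat\theta$. They deduced a rate for the estimated discrepancy. Their theorem needs a finite-dimensional parameter, two derivatives in $\theta$, and an identification condition: the Hessian of the criterion at $\theta_0$ must be positive definite.

Related work strengthens the conclusion under conditions of the same kind. Tuo and Wu (2015) obtained an efficient estimator, Xie and Xu (2021) a Bernstein–von Mises theorem, and Zhang and Wang (2024) an extension to Sobolev distances. Zhu and Xiong (2027) give limit theory for the two-step procedure. Tuo et al. (2023) allow a function-valued parameter in a smooth model and obtain nonparametric rates. The identification condition is hard to check, because it involves the unknown $\zeta$.

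In this paper we assume nothing about the map $\theta\mapsto g_\theta$. We assume instead that the outputs are smooth in $x$, and that $\zeta$ contains a small random component which the estimator does not use. The main results are as follows; their assumptions are listed in Section 3.

1. We bound the error of the WSL estimator for every such simulator, in terms of the smoothness and entropy of its outputs (Theorem 1). Above an explicit threshold the rate is $n^{-1/2}$. Below it the rate is a slower power of $n$, and this regime is our main subject.
2. We prove matching lower bounds for all estimators, apart from a logarithm at the threshold (Theorem 2). Thus the threshold is exact and least squares is minimax on both sides of it.
3. Below the threshold, we find the optimal rate when the law of $\zeta$ and the Gaussian error law are fully known (Theorem 3). It is polynomially faster. This measures what a correct Bayesian prior can add to a frequentist analysis.

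Several ideas come from elsewhere. Perturbing a worst-case input at random is the smoothed analysis of Spielman and Teng (2004). Generic uniqueness and differentiability of optimizers were studied by Asplund (1973), Bogachev and Goldys (2006) and Cox (2019). Mendelson (2008) obtained fast rates for nonconvex classes away from points of non-uniqueness. Block et al. (2022) and Ota (2026) bound the spread of near-maximizers under Gaussian perturbation, and our growth inequality (S5) is of that type.

Our upper bounds use offset complexities (Liang et al., 2015), the bound on a smoothed Hessian by a Gaussian width (Abernethy et al., 2014), Garsia's (1965) proof of the maximal ergodic theorem, and the Maurey–Pisier rotation (Pisier, 1986). Our lower bounds combine near ties in the random energy model (Derrida, 1981; Chatterjee, 2014) with indistinguishable random codebooks (Wyner, 1975; see also Nemirovski, 2000).

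Section 2 describes the framework and the estimators. Section 3 states the results, Section 4 applies them to two classes of simulators, and Section 5 concludes. All proofs are in the supplement that follows.

## 2 The Proposed Framework

### 2.1 A Formulation without Identification

Let $\mathcal X=[0,1]^p$, let $F$ be the uniform distribution, and let $F_n$ be the empirical distribution of the design. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(F)$. A subscript $n$ refers to $L_2(F_n)$. The simulator is known and enters only through $\mathcal G=\{g_\theta:\theta\in\Theta\}$, where $\Theta$ is any set. Define
$$g_0=g_{\theta_0}\in\operatorname*{argmin}_{g\in\mathcal G}\|\zeta-g\|,\qquad \delta_0=\zeta-g_0,\qquad \mathcal E(g)=\|\zeta-g\|^2-\|\zeta-g_0\|^2 .$$
We call $\mathcal E(g)$ the excess error of $g$. Since $\theta$ need not be determined by $g_\theta$, the target is $g_0$.

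Even $g_0$ cannot be estimated uniformly over all $\zeta$. If $\mathcal G$ consists of the constants $\pm1$, the realities $\pm n^{-1/2}$ have opposite targets and cannot be reliably distinguished. We therefore take
$$\zeta=\mu+Z,\tag{1}$$
where $\mu$ is unknown and $Z$ is a centered Matérn Gaussian process of smoothness $\nu>0$. Put $r=\nu+p/2$. The spectral density of $Z$ is of order $(1+|\omega|^2)^{-r}$. Its reproducing kernel Hilbert space $\mathcal K$ is $H^r(\mathcal X)$, with an equivalent norm. Its paths are continuous and lie in $H^t$ for every $t<\nu$.

### 2.2 Estimation when the Mean is Unknown

We use the two steps of WSL. The first is
$$\hat g=g_{\hat\theta}\in\operatorname*{argmin}_{g\in\mathcal G}\|y-g\|_n^2 .$$
Given a function class $\mathcal H$ with a pseudo-norm $\mathcal J$, the second is
$$\hat\delta\in\operatorname*{argmin}_{\delta\in\mathcal H}\big\{\|y-\hat g-\delta\|_n^2+\lambda_n^2\mathcal J^v(\delta)\big\}.\tag{2}$$
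All minimizers are chosen measurably. The first step has no tuning parameter and uses nothing about $\mu$ or $Z$.

### 2.3 Estimation when the Mean is Known

Suppose that $\mu$, the covariance of $Z$ and the Gaussian error law are known. Draw $\zeta^*$ from the posterior distribution of $\zeta$, and let $g^*$ be a point of $\mathcal G$ nearest to $\zeta^*$ in $L_2(F)$. This is one draw from the projected calibration of Xie and Xu (2021).

## 3 Theoretical Results

For a probability measure $Q$, let $H(u,\mathcal G,Q)$ be the logarithm of the least number of $L_2(Q)$-balls of radius $u$ that cover $\mathcal G$. Fix constants $R>1$ and $R_0>0$. The design, the errors and $Z$ are mutually independent.

**Assumption 1 (Error structure).** The $\varepsilon_i$ are independent with mean zero, and $\mathbb E\exp(\varepsilon_i^2/R_0^2)\le2$.

**Assumption 2 (Function class).** We have $\beta>p/2$ and $0<\alpha\le p/\beta$. The class $\mathcal G$ is compact in $C(\mathcal X)$, and
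$$\sup_{g\in\mathcal G}\|g\|_{H^\beta}\le R,\qquad \sup_QH(u,\mathcal G,Q)\le(R/u)^\alpha\quad\text{for all }u>0 .$$

**Assumption 3 (Physical reality).** Model (1) holds with $\mu$ continuous and $\|\mu\|_\infty\le R$.

**Assumption 4 (Design).** One of the following holds.

(a) The $x_i$ are independent, and the average of their distributions is $F$.

(b) The design is fixed, with star discrepancy at most $R(\log n)^p/n$. In addition $\beta>p$, $\nu>p$ and $\|\mu\|_{H^p}\le R$.

For $\alpha=p/\beta$, the entropy bound follows from the Sobolev bound after enlarging $R$ (Birman and Solomjak, 1967). Assumption 4(a) covers independent uniform and stratified sampling. Halton and Sobol' points satisfy the discrepancy bound in 4(b).

Define
$$s=\beta\Big(1-\frac\alpha2\Big),\qquad a=\min\Big\{1,\frac{r+s}{2r}\Big\},\qquad b=\min\Big\{\frac12,\frac{\beta(r+s)}{2r(2\beta+r-s)}\Big\}.$$
Then $(a,b)=(1,1/2)$ exactly when $s\ge r$.

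**Theorem 1 (Rates of convergence of $\hat g$).** Suppose that Assumptions 1–4 hold. Then $g_0$ is almost surely unique, and the following statements hold.

(i) Let $L_n=\log n$ if $s=r$, and $L_n=1$ otherwise. For each $\gamma\in(0,1)$ there is a constant $C$ such that, for every $n\ge2$, with probability at least $1-\gamma$ over $Z$ and the data,
$$\|\hat g-g_0\|+\|\hat g-g_0\|_n\le CL_nn^{-b},\qquad \mathcal E(\hat g)\le CL_nn^{-a}.\tag{3}$$
The constant depends only on $\gamma,p,\alpha,\beta,R,R_0$ and the covariance of $Z$.

(ii) Fix $\mathcal G$ and $\mu$. For almost every realization of $Z$, held fixed as $n\to\infty$, the left sides of (3) are $O_p(L_n'n^{-b})$ and $O_p(L_n'n^{-a})$. Here $L_n'=1$ if $s>r$, and $L_n'=(\log n)^3$ otherwise.

**Theorem 2 (Lower bounds).** Let the errors be $N(0,\sigma^2)$, and let $\alpha,\beta$ be as in Assumption 2. There is a $c>0$ with the following property. For all large $n$ and every design, fixed or random, there are a class $\mathcal G$ satisfying Assumption 2 and a finite set $\mathcal M_n$ of means such that every estimator $\tilde g$ has
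$$\max_{\mu\in\mathcal M_n}\Pr\big(\|\tilde g-g_0\|\ge cn^{-b}\big)\ge c .$$
If $\tilde g$ takes values in $\mathcal G$, then also $\max_{\mu\in\mathcal M_n}\Pr\{\mathcal E(\tilde g)\ge cn^{-a}\}\ge c$. When $s<r$, the bound $cn^{-b}$ holds for estimating $\delta_0$ as well. The means in $\mathcal M_n$ tend to zero uniformly, in the supremum norm and in $H^t$ for each $t<\nu$.

For $s<r$ the exponent $b$ comes from two frequencies. Near frequency $n^{1/(2r)}$ the measurement error hides $\zeta$, which leaves an uncertainty of order $n^{-a}$ in the criterion. At a lower frequency the simulator may have many outputs, $n^{-b}$ apart, whose best fits tie to within $n^{-a}$. The hidden part of $\zeta$ then decides between them. Knowing the law of $\zeta$ reduces this effect.

**Theorem 3 (Optimal rate when the mean is known).** Let $s<r$, let the errors be $N(0,\sigma^2)$, and put $k=\lceil n^{1/(2r)}\rceil$. Suppose that the design is fixed, and that each cell in the partition of $\mathcal X$ into $k^p$ congruent cubes contains between $n/(Rk^p)$ and $Rn/k^p$ design points. Define
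$$b^*=\frac{\beta}{2(r+\beta-s)},\qquad\text{so that } b^*>b .$$

(i) Under Assumptions 2 and 3, for each $\gamma\in(0,1)$ and all large $n$,
$$\Pr\big(\|g^*-g_0\|\le Cn^{-b^*}\big)\ge1-\gamma,$$
where $C$ does not depend on $n$, $\mathcal G$ or $\mu$.

(ii) Let $\mu=0$. There is a $c>0$ such that, for all large $n$, some class satisfying Assumption 2 has $\Pr(\|\tilde g-g_0\|\ge cn^{-b^*})\ge c$ for every estimator $\tilde g$.

The rate that WSL give for the discrepancy extends as follows.

**Corollary 1 (Rate of convergence of $\hat\delta$).** Let $\zeta$ be a realization for which Theorem 1(ii) holds, with $\delta_0\in\mathcal H$ and $0<\mathcal J(\delta_0)<\infty$. Suppose that the class
$$\big\{(\delta-\delta_0)/(\mathcal J(\delta)+\mathcal J(\delta_0)):\delta\in\mathcal H\big\}$$
has bounded $\|\cdot\|_n$-norm and $L_2(F_n)$-entropy $O(u^{-\alpha'})$, uniformly over the designs, where $0<\alpha'<2$. If $v>2\alpha'/(2+\alpha')$ and $\lambda_n\asymp n^{-1/(2+\alpha')}$, then
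$$\|\hat\delta-\delta_0\|_n=O_p\big(n^{-1/(2+\alpha')}+L_n'n^{-b}\big).$$

Theorem 1 rests on a bound for a fixed reality, which also contains the theorem of WSL. Let $V$ and $V'$ be centered Gaussian processes on $\Theta$. Write $\rho$ and $\rho'$ for their canonical pseudo-metrics, so that $\rho^2(\theta,\theta')=\mathbb E(V_\theta-V_{\theta'})^2$. Define
$$d_\rho(\zeta)=\sup_{t>0}\frac1{t^2}\,\mathbb E\sup_\theta\{2tV_\theta-\mathcal E(g_\theta)\},\qquad \omega=\mathbb E\sup_\theta V'_\theta .$$
The quantity $d_\rho$ is an effective dimension. Let $\mathcal E_n(g)=\|\zeta-g\|_n^2-\|\zeta-g_0\|_n^2$, and measure the error of the design by
$$q_n=\sup_{g\in\mathcal G}\{\mathcal E(g)/2-\mathcal E_n(g)\}.$$

**Proposition 1 (Fixed reality).** Let $F$ be any distribution, let $\zeta$ be fixed, and suppose that $d_\rho=d_\rho(\zeta)<\infty$.

(i) For every $\theta$, $\rho^2(\theta,\theta_0)\le3d_\rho\,\mathcal E(g_\theta)$.

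(ii) Suppose that Assumption 1 holds and that the design is fixed, with
$$\|g_\theta-g_{\theta'}\|_n^2\le\Gamma\{\rho^2(\theta,\theta')+\rho'^2(\theta,\theta')\}\quad\text{for all }\theta,\theta'.\tag{4}$$
Then $\mathbb E\,\mathcal E(\hat g)\le4q_n+C\{\Gamma d_\rho/n+\omega(\Gamma/n)^{1/2}\}$, where $C$ depends only on $R_0$.

To recover Theorem 1 of WSL, take $\Theta\subset\mathbb R^d$, $\rho$ Euclidean and $\rho'=0$. We read their assumptions as including that $\theta_0$ is an interior, well-separated minimizer and that the second derivative of $\eta$ is jointly continuous. Their Assumption 3(a) is (4). Their identification condition gives $\mathcal E(g_\theta)\ge c|\theta-\theta_0|^2$, so $d_\rho\le d/c$. Near $\theta_0$, their Assumption 4(b,c) and a Taylor expansion give, for large $n$,
$$|\mathcal E_n(g_\theta)-\mathcal E(g_\theta)|\le Cn^{-1/2}|\theta-\theta_0|+\tfrac c4|\theta-\theta_0|^2 .$$
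Elsewhere the left side is $o(1)$, by their Assumption 4(a). Hence $q_n=O(1/n)$, and both of their rates follow.

## 4 Application to Two Classes of Simulators

Suppose first that only a Sobolev bound on the outputs is available, as may happen when $\theta$ is itself a function. Then $\alpha=p/\beta$, and the threshold $s=r$ is $\beta=\nu+p$. Below it,
$$a=\frac{\beta+\nu}{2\nu+p},\qquad b=\frac{\beta(\beta+\nu)}{(2\nu+p)(\beta+\nu+p)},\qquad b^*=\frac{\beta}{2(\nu+p)}.$$
For example, $p=2$, $\beta=2$ and $\nu=1$ give $a=3/4$, $b=3/10$ and $b^*=1/3$.

Suppose next that $\Theta$ is a compact subset of $\mathbb R^d$, that $\theta\mapsto g_\theta$ is Lipschitz in the supremum norm, and that the outputs are bounded in $H^\beta$. Then Assumption 2 holds for every $\alpha\in(0,p/\beta]$, with $R$ depending on $\alpha$. Theorem 1 gives the rate $n^{-1/2}$ if $\beta>\nu+p/2$, and $n^{-\beta/(2\nu+p)+o(1)}$ otherwise. No derivative in $\theta$ and no Hessian condition is needed. If also $|\theta-\theta'|\le C\|g_\theta-g_{\theta'}\|$, a condition on the simulator alone, the same bounds hold for $\hat\theta$.

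## 5 Concluding Remarks

Under model (1), the smoothness and entropy of the simulator outputs determine the minimax rate of calibration, and least squares attains it without tuning. Full knowledge of the prior improves the rate below the threshold.

The results have limits. A logarithmic gap remains at $s=r$, and the almost sure bounds carry logarithms when $s\le r$. Theorem 1 needs smoothness in $x$, which WSL do not, and it excludes a null set of realities; it is Proposition 1 that contains their theorem. The hard simulators in Theorems 2 and 3 depend on $n$. We have not treated Latin hypercube designs, emulation error, or the cost of global minimization.

## Supplement: Proofs

Constants $C,c$ may change between lines and do not depend on $n$, $\mathcal G$ or $\mu$. An expected supremum means the supremum of the expected maxima over finite subsets.

We use three standard Gaussian inequalities (Ledoux and Talagrand, 1991; Adler and Taylor, 2007). The Sudakov–Fernique inequality says that, of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum. For a centered Gaussian process $X$ with canonical entropy $H$ and diameter $D$, the inequalities of Sudakov and Dudley are
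$$cu\sqrt{H(u)}\le\mathbb E\sup X\le C\int_0^D\sqrt{H(t)}\,dt\qquad(u>0).$$

### S1 Proof of Proposition 1

**Lemma 1.** Suppose that Assumption 1 and (4) hold. Let $A_\theta\in\mathbb R^n$ satisfy $|A_\theta-A_{\theta'}|\le L\sqrt n\,\|g_\theta-g_{\theta'}\|_n$. Then
$$\mathbb E\sup_\theta\{n^{-1}\varepsilon^\intercal A_\theta-\mathcal E(g_\theta)\}\le C\{L^2\Gamma d_\rho/n+L\omega(\Gamma/n)^{1/2}\}.$$

*Proof.* Let $\xi$ be standard normal with sign $\varsigma$, and let $G$ be convex on $\mathbb R$. Let $\tilde\varepsilon_i$ be the difference between $\varepsilon_i$ and an independent copy. Then $|\tilde\varepsilon_i|$ is stochastically smaller than $C(1+|\xi|)$, and $\mathbb EG(\varsigma x)$ increases with $|x|$. Jensen's inequality and the identity $\varsigma=(\pi/2)^{1/2}\mathbb E(\xi\mid\varsigma)$ give
$$\mathbb EG(\varepsilon_i)\le\mathbb EG(\tilde\varepsilon_i)\le\mathbb EG\{C(\varsigma+\xi)\}\le\tfrac12\mathbb EG(2C\varsigma)+\tfrac12\mathbb EG(2C\xi)\le\mathbb EG(\sqrt{2\pi}\,C\xi).$$
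Working one coordinate at a time, we may therefore replace $\varepsilon$ by a constant times a standard normal vector.

Take $V$ and $V'$ independent, and put $t=CL(\Gamma/n)^{1/2}$. By (4) and Sudakov–Fernique, the resulting expectation is at most
$$\mathbb E\sup_\theta\{2t(V_\theta+V'_\theta)-\mathcal E(g_\theta)\}\le t^2d_\rho+2t\omega.\qquad\square$$

*Proof of Proposition 1.* Write $\rho=\rho(\theta,\theta_0)$ and $\mathcal E=\mathcal E(g_\theta)$. Restricting the supremum in $d_\rho$ to $\{\theta,\theta_0\}$ gives $\mathbb E(2t\rho\xi-\mathcal E)_+\le t^2d_\rho$ for all $t>0$. If $\mathcal E=0$, letting $t\to0$ shows that $\rho=0$. If $\mathcal E$ and $\rho$ are positive, take $t=\mathcal E/\rho$ and use $\mathbb E(2\xi-1)_+>1/3$. This proves (i).

The definition of $\hat g$ gives $\mathcal E_n(\hat g)\le2\langle\varepsilon,\hat g-g_0\rangle_n$. Hence
$$\mathcal E(\hat g)\le4q_n+\{8\langle\varepsilon,\hat g-g_0\rangle_n-\mathcal E(\hat g)\},$$
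and Lemma 1 proves (ii). $\square$

### S2 Proofs of Theorem 1 and Corollary 1

Fix an integer $\bar t\ge\max(\beta,r,p)$. Let $e_1,e_2,\dots$ be an orthonormal basis of $L_2(F)$ that is orthogonal in $H^{\bar t}$, ordered by increasing $H^{\bar t}$-norm. The approximation numbers of the Sobolev embedding give $\|e_j\|_{H^{\bar t}}\asymp j^{\bar t/p}$ (Edmunds and Triebel, 1996). By interpolation,
$$\|h\|_{H^t}^2\asymp\sum_jj^{2t/p}\langle h,e_j\rangle^2,\qquad0\le t\le\bar t .\tag{S1}$$
For real $J\ge1$, let $P_J$ be the projection onto $E_J=\operatorname{span}\{e_j:j\le J\}$, and let $P_J^\perp$ be the complementary projection. Then $\|P_J^\perp g\|\le CJ^{-\beta/p}$ on $\mathcal G$.

Write $d_J$ for $d_\rho$ with $\rho(\theta,\theta')=\|P_J(g_\theta-g_{\theta'})\|$. It is nondecreasing in $J$, by Sudakov–Fernique. Let $I$ be the canonical isometry from $\mathcal K$ into the Gaussian variables generated by $Z$. Gaussian integration by parts states that $\mathbb E\,\partial_hG(\zeta)=\mathbb E\{I(h)G(\zeta)\}$ for $h\in\mathcal K$, when $G$ and $\partial_hG$ are bounded and continuous along $h$ (Bogachev, 1998, Chapter 5). Put
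$$w_J=\mathbb E\sup_{g\in\mathcal G}I(P_Jg).$$

**Lemma 2.** Under (1), $\Pr\{d_J(\zeta)>\lambda\}\le w_J/\lambda$ for every $\mu$ and every $\lambda>0$.

*Proof.* Let $\xi$ be a standard Gaussian element of $E_J$. For $f\in L_2(F)$, define
$$\Phi(f)=\max_{g\in\mathcal G}\{\langle f,g\rangle-\|g\|^2/2\},\qquad S_tU(f)=\mathbb E\,U(f+\sqrt t\,\xi).$$
Since $\mathcal E(g)=\|g\|^2-2\langle\zeta,g\rangle+2\Phi(\zeta)$, we have
$$d_J(\zeta)=\sup_{t>0}2\{S_t\Phi(\zeta)-\Phi(\zeta)\}/t .$$

Let $\mathcal C$ be the set of convex functions $U$ on $L_2(F)$ such that $U(f+h)-U(f)\le\sup_{g\in\mathcal G}\langle h,g\rangle$ for all $f,h$. It contains $\Phi$. It is closed under $S_t$, finite maxima and addition of constants.

For $U\in\mathcal C$ and $t>0$, the function $S_tU$ is smooth along $E_J$ with bounded derivatives, because $U$ is Lipschitz. Write $\Delta_J$ for the Laplacian along $E_J$. Integration by parts gives
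$$\mathbb E\,\Delta_JS_tU(\zeta)=\mathbb E\sum_{j\le J}I(e_j)\,\partial_{e_j}S_tU(\zeta)\le\mathbb E\sup_{g\in\mathcal G}\sum_{j\le J}I(e_j)\langle e_j,g\rangle=w_J .\tag{S2}$$
The heat equation then yields $\mathbb E\{S_tU(\zeta)-U(\zeta)\}\le tw_J/2$.

Fix $t>0$ and an integer $m$, and let
$$U=\max_{0\le i\le m}(S_{it}\Phi-it\lambda/2)\in\mathcal C .$$
By convexity, $S_tU\ge U$ everywhere. If $U(f)>\Phi(f)$, the maximum at $f$ is attained at some $i\ge1$, and
$$S_tU(f)\ge S_t\{S_{(i-1)t}\Phi-(i-1)t\lambda/2\}(f)=U(f)+t\lambda/2 .$$
Taking expectations gives $\Pr\{U(\zeta)>\Phi(\zeta)\}\le w_J/\lambda$. Let $m\to\infty$, and then let $t\to0$ through powers of $1/2$. The events increase, and $S_t\Phi$ is continuous in $t$, so the lemma follows. $\square$

*Proof of Theorem 1.*

**Step 1: widths.** Let $B_l$ project onto the $e_j$ with $2^l\le j<2^{l+1}$ and $j\le J$. By (S1), $\|B_lh\|_{\mathcal K}\le C2^{lr/p}\|B_lh\|$. The set $B_l\mathcal G$ has $L_2$-diameter at most $C2^{-l\beta/p}$ and entropy at most $(R/u)^\alpha$. Since $\alpha<2$, Dudley's inequality gives $\mathbb E\sup_gI(B_lg)\le C2^{l(r-s)/p}$. Summing over $l$,
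$$w_J\le CW_J,\qquad W_J=\begin{cases}J^{(r-s)/p},&s<r,\\1+\log J,&s=r,\\1,&s>r.\end{cases}\tag{S3}$$
By Lemma 2, almost surely every $d_J$ is finite. Proposition 1(i), applied for every $J$, then shows that $g_0$ is unique.

**Step 2: norms.** Put $K=n^{p/(2r)}$ and $k=\lceil K^{1/p}\rceil$. Partition $\mathcal X$ into $k^p$ congruent cubes, and let $\Gamma_n\ge1$ be $k^p$ times the largest $F_n$-mass of a cube. Apply the rescaled Sobolev embedding on each cube and sum. This gives
$$\|h\|_n^2\le C\Gamma_n\{\|h\|^2+K^{-2\beta/p}\|h\|_{H^\beta}^2\}.\tag{S4}$$
Under Assumption 4(a), the exponential moment bound for Bernoulli sums shows that the largest count has expectation at most $\log k^p+(e-1)n/k^p$. Since $r>p/2$, we get $\mathbb E\Gamma_n\le C$. Under Assumption 4(b), the discrepancy bound gives $\Gamma_n\le C$.

Proposition 1(i) and (S4) give, for all $g\in\mathcal G$ and $J\ge1$,
$$\|g-g_0\|^2\le3d_J\mathcal E(g)+CJ^{-2\beta/p},\qquad \|g-g_0\|_n\le C\Gamma_n^{1/2}(\|g-g_0\|+K^{-\beta/p}).\tag{S5}$$

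**Step 3: measurement error.** By (S1) and (S4), $\|P_Kh\|_n\le C\Gamma_n^{1/2}\|P_Kh\|$. So (4) holds with $\Gamma=C\Gamma_n$ and
$$\rho=\|P_K(g_\theta-g_{\theta'})\|,\qquad \rho'=\Gamma_n^{-1/2}\|P_K^\perp(g_\theta-g_{\theta'})\|_n .$$
By (S4), the $\rho'$-diameter is at most $CK^{-\beta/p}$. Also $\rho'\le\|g_\theta-g_{\theta'}\|_n+C\|g_\theta-g_{\theta'}\|$. Assumption 2 with $Q=(F+F_n)/2$ therefore bounds the $\rho'$-entropy by $Cu^{-\alpha}$. Dudley's inequality gives $\omega\le CK^{-s/p}$. Since $K^{-s/p}n^{-1/2}\le n^{-a}$, Proposition 1(ii) yields
$$\mathbb E\{\mathcal E(\hat g)\mid\zeta,x_1,\dots,x_n\}\le4q_n+C\Gamma_n(d_K/n+n^{-a}).\tag{S6}$$

**Step 4: design error.** Put $\ell_g=(\zeta-g)^2-(\zeta-g_0)^2$, so that $q_n=\sup_g\{(F-F_n)\ell_g-\mathcal E(g)/2\}$.

Under Assumption 4(a), symmetrization with independent signs $\varsigma_i$ gives
$$\mathbb E(q_n\mid\zeta)\le\tfrac12\,\mathbb E\Big[\sup_g\Big\{\frac4n\sum_i\varsigma_i\ell_g(x_i)-\mathcal E(g)\Big\}\,\Big|\,\zeta\Big].$$
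Pointwise, $|\ell_g-\ell_{g'}|\le C(1+\|\zeta\|_\infty)|g-g'|$. Lemma 1, applied given the design with the metrics of Step 3, therefore shows that
$$\mathbb E(q_n\mid\zeta)\le C(1+\|\zeta\|_\infty)^2(d_K/n+n^{-a}).$$

Under Assumption 4(b), we use the Koksma–Hlawka inequality (Niederreiter, 1992). It bounds $|(F_n-F)f|$ by the star discrepancy times the Hardy–Krause variation of $f$, and this variation is at most $C\|f\|_{H^p}$. Since $H^p$ is an algebra,
$$|(F_n-F)\ell_g|\le D_n\|g-g_0\|_{H^p},\qquad D_n=C(1+\|\zeta\|_{H^p})(\log n)^p/n .$$
If $s<r$, then $q_n\le CD_n$, which is of smaller order than $n^{-a}$.

If $s\ge r$, put $\kappa=(1-p/\beta)/2\in(0,1/2)$. Interpolation and (S5) with $J=K$ give
$$\|g-g_0\|_{H^p}\le C\|g-g_0\|^{2\kappa}\le C(1+d_K)^\kappa\{\mathcal E(g)+1/n\}^\kappa .$$
By Young's inequality, $q_n\le1/n+C\{D_n(1+d_K)^\kappa\}^{1/(1-\kappa)}$. This is $O(1/n)$ whenever $\|\zeta\|_{H^p}$ is bounded and $d_K$ is bounded by a power of $\log n$.

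**Step 5: conclusion.** Take $J=n^{pb/\beta}$. Then $J\le K$ and $J^{-\beta/p}=n^{-b}$. The definitions of $a$ and $b$ give
$$W_K/n\le CL_nn^{-a},\qquad W_Jn^{-a}\le CL_nn^{-2b}.$$
By Lemma 2 and (S3), with probability at least $1-\gamma/2$ we have $d_J\le CW_J$, $d_K\le CW_K$ and $\|\zeta\|_\infty\le C$, together with $\|\zeta\|_{H^p}\le C$ under Assumption 4(b). On this event, (S6), Step 4 and Markov's inequality give $\mathcal E(\hat g)\le CL_nn^{-a}$ and $\Gamma_n\le C$, except with probability $\gamma/2$. Now (S5) proves (i).

For (ii), apply Lemma 2 at $J=2^l$ with $\lambda=l^2W_{2^l}$. The Borel–Cantelli lemma and monotonicity show that, almost surely, $d_J\le C(\zeta)(1+\log J)^2W_J$ for all $J$. If $s>r$, monotonicity and Lemma 2 give the stronger statement $\sup_Jd_J<\infty$ almost surely. Fix such a $\zeta$ and repeat the preceding paragraph. $\square$

*Proof of Corollary 1.* Put $x=\|\hat\delta-\delta_0\|_n$. Lemma 8.4 of van de Geer (2000) states that, for a class of bounded $\|\cdot\|_n$-norm and entropy $O(u^{-\alpha'})$, the supremum of $\sqrt n|\langle\varepsilon,f\rangle_n|/\|f\|_n^{1-\alpha'/2}$ is $O_p(1)$. Comparing the criterion (2) at $\hat\delta$ and $\delta_0$ therefore gives
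$$\tfrac12x^2+\lambda_n^2\mathcal J^v(\hat\delta)\le O_p(n^{-1/2})\,x^{1-\alpha'/2}\{\mathcal J(\hat\delta)+\mathcal J(\delta_0)\}^{\alpha'/2}+\lambda_n^2\mathcal J^v(\delta_0)+2\|\hat g-g_0\|_n^2 .$$
Use Young's inequality twice, with $v>2\alpha'/(2+\alpha')$. The first term on the right is then at most $x^2/4+\lambda_n^2\mathcal J^v(\hat\delta)+O_p(\lambda_n^2)$. Hence $x=O_p(\lambda_n+\|\hat g-g_0\|_n)$. $\square$

### S3 Proof of Theorem 2

**Lemma 3.** Let $A_0,A_1$ be independent samples of $N=\lceil e^{m/100}\rceil$ uniform points on the unit sphere of $\mathbb R^m$. There is an absolute constant $C_0$ such that, for large $m$ and every $z\in\mathbb R^m$,
$$\Pr\Big(\Big|\max_{v\in A_0}v^\intercal z-\max_{v\in A_1}v^\intercal z\Big|>C_0|z|/m\Big)\le0.01 .$$

*Proof.* Take $|z|=1$, and call the maxima $M_0$ and $M_1$. The density of $v^\intercal z$ is proportional to $(1-t^2)^{(m-3)/2}$. Let $G$ be its survival function.

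Integrating over $[0.05,0.06]$ gives $G(0.05)\ge0.005e^{-0.002m}$. So $M_0\ge0.05$ with probability tending to one. For $t\ge0.05$, the logarithmic derivative of the density is at most $-(m-3)/20$. Hence $G(t+x)\le e^{-(m-3)x/20}G(t)$ for $x\ge0$. Since $\mathbb EG(M_0)=1/(N+1)$,
$$\Pr(M_1>M_0+x)\le\mathbb E\{NG(M_0+x);\,M_0\ge0.05\}+o(1)\le e^{-(m-3)x/20}+o(1).$$
Take $x=C_0/m$ and use symmetry. $\square$

**Building blocks.** Fix a nonzero $\psi_0\in C_c^\infty((0,1)^p)$, and let $\psi=\Delta^\ell\psi_0$ for an integer $\ell\ge r/2$. For a large scale $J$, put
$$m=\lceil J^{\alpha\beta/p}\rceil\asymp J^{2(\beta-s)/p}.$$
In one half of $\mathcal X$, place $m\lceil J/m\rceil\asymp J$ disjoint congruent cubes of side of order $J^{-1/p}$. Split them into $m$ equal groups. Let $\phi_i$ be the sum of rescaled copies of $\psi$ on group $i$, normalized in $L_2$.

The $\phi_i$ are orthonormal and have disjoint supports. With $\phi_v=\sum_iv_i\phi_i$, we have, for each $t\ge0$,
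$$\|\phi_i\|_\infty\le C\sqrt m,\qquad\|\phi_v\|_{H^t}\le C_tJ^{t/p}|v|,\qquad\operatorname{Var}\langle Z,\phi_i\rangle\le CJ^{-2r/p}.\tag{S7}$$
The second bound follows from scaling for integer $t$, and then from interpolation. For the third, the variance is at most $C\|\phi_i\|^2_{H^{-r}(\mathbb R^p)}$. Moreover $\phi_i$ is a multiple of order $J^{-2\ell/p}$ of $\Delta^\ell\tilde\phi_i$, where $\tilde\phi_i$ is the corresponding sum built from $\psi_0$. The second bound for $\tilde\phi_i$, with $t=2\ell-r$, gives the claim.

Let $A$ be a set of at most $e^m$ unit vectors, and let $\kappa=c_1J^{-\beta/p}$. The class $\{\kappa\phi_v:v\in A\}$ has $H^\beta$-norm at most $Cc_1$. For any $Q$, its Gaussian width in $L_2(Q)$ is at most $\kappa(\int\sum_i\phi_i^2\,dQ)^{1/2}\le C\kappa\sqrt m$. By Sudakov's inequality and the cardinality bound, its entropy is at most
$$Cm\min(1,\kappa^2/u^2)\le Cm(\kappa/u)^\alpha\le C(c_1/u)^\alpha .$$
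So for small $c_1$, Assumption 2 holds for such a class, and for any subset of the sum of two such classes.

**The construction for $s<r$.** Use two blocks, with constants $\Lambda_1,\Lambda_2$ to be chosen:

- in the left half of $\mathcal X$, functions $\phi_1,\dots,\phi_m$ at scale $J=\Lambda_1n^{pb/\beta}$, with amplitude $\kappa_1=c_1J^{-\beta/p}$;
- in the right half, functions $\phi'_1,\dots,\phi'_{m'}$ at scale $K=\Lambda_2n^{p/(2r)}$, with amplitude $\kappa_2=c_1K^{-\beta/p}$.

Draw $A_0,A_1$ as in Lemma 3. Independently, draw samples $B_0,B_1$, each of $N'=\lceil e^{m'/100}\rceil$ uniform points of $\{\pm m'^{-1/2}\}^{m'}$. Set
$$\mathcal G=\mathcal G_0\cup\mathcal G_1,\qquad\mathcal G_j=\{\kappa_1\phi_v+\kappa_2\phi'_{v'}:v\in A_j,\ v'\in B_j\}.$$
All members have the same norm, so $g_0$ maximizes $\langle\zeta,g\rangle$.

In dimension $m$, two independent uniform points of the sphere or of the normalized cube have inner product above $1/2$ with probability at most $e^{-m/8}$. Thus, with probability tending to one, all inner products between different sampled points of a block are at most $1/2$. We then call the samples *separated*.

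Under hypothesis $j\in\{0,1\}$, let $\mu=\tau\phi'_{v'}$, with $v'$ uniform on $B_j$ and $\tau=c_2(m'/n)^{1/2}$. Let $\mathcal M_n$ be the set of these means. By (S7), $\|\mu\|_\infty\le C\tau\to0$. Also $\|\mu\|_{H^t}\le CK^{(t+p/2)/p}n^{-1/2}\to0$ for $t<\nu$.

**The hypotheses cannot be distinguished.** Condition on $Z$ and the design. Let $L_{v'}$ be the likelihood ratio of $\mu=\tau\phi'_{v'}$ against $\mu=0$. Since $\|\phi'_{v'}\|_\infty\le C$, we can fix $c_2$ so small that
$$\mathbb E_0L_{v'}^2=\exp(n\tau^2\|\phi'_{v'}\|_n^2/\sigma^2)\le e^{m'/200}.$$
The two samples consist of independent and identically distributed points. Averaging over them,
$$\mathbb E\,\mathbb E_0\Big(\frac1{N'}\sum_{v'\in B_0}L_{v'}-\frac1{N'}\sum_{v'\in B_1}L_{v'}\Big)^2\le\frac{2e^{m'/200}}{N'}\to0 .$$
So the total variation distance $\mathrm{TV}$ between the two hypotheses has mean tending to zero.

**The hypotheses have different targets.** Let $z$ and $z'$ be the coefficient vectors of $Z$ in the two blocks. By (S7), Markov's inequality and Lemma 3, there is an event $\Omega$ of probability at least $0.97$ on which
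$$|z|\le C\sqrt m\,J^{-r/p},\qquad|z'|\le C\sqrt{m'}K^{-r/p},\qquad\Big|\max_{A_0}v^\intercal z-\max_{A_1}v^\intercal z\Big|\le C_0|z|/m .$$
Choose $\Lambda_2$ so that $|z'|\le\tau/8$ on $\Omega$. For separated samples, on $\Omega$ and under hypothesis $j$,
$$\max_{g\in\mathcal G_j}\langle\zeta,g\rangle-\max_{g\in\mathcal G_{1-j}}\langle\zeta,g\rangle\ge\kappa_2(\tau/2-2|z'|)-\kappa_1C_0|z|/m\ge\kappa_2\tau/4-CJ^{-(2\beta+r-s)/p}.$$
Here $\kappa_2\tau\asymp K^{-s/p}n^{-1/2}\asymp n^{-a}$, while $J^{-(2\beta+r-s)/p}=\Lambda_1^{-(2\beta+r-s)/p}n^{-a}$. Choose $\Lambda_1$ so that the right side is at least $\kappa_2\tau/8$. Then $g_0\in\mathcal G_j$, and every member of $\mathcal G_{1-j}$ has excess error at least $\kappa_2\tau/4$.

**Conclusion.** By averaging, for large $n$ we can fix separated samples with $\mathbb E\{(1-\mathrm{TV})1_\Omega\}\ge0.9$. Take $j$ uniform on $\{0,1\}$. For any test, even one that knows $Z$, the probability that $\Omega$ occurs and the test errs is then at least $0.45$.

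Given $\tilde g$, choose the $j$ for which $\mathcal G_j$ is nearer to $\tilde g$ on the left half of $\mathcal X$. On that half, $\mathcal G_0$ and $\mathcal G_1$ are at distance at least $\kappa_1$. An error on $\Omega$ therefore implies $\|\tilde g-g_0\|\ge\kappa_1/2\asymp n^{-b}$. If $\tilde g\in\mathcal G$, it also implies $\mathcal E(\tilde g)\ge\kappa_2\tau/4\asymp n^{-a}$. For an estimator $\tilde\delta$ of $\delta_0$, apply the same test to $Z-\tilde\delta$, noting that $\mu$ vanishes on the left half.

**The case $s\ge r$.** Let $\mathcal G$ be the constants in $[-c_1,c_1]$ for a small $c_1$, and let $\mathcal M_n=\{0,n^{-1/2}\}$. The event $|\int Z\,dF|\le c_1/2$ has fixed positive probability. On it, for large $n$, we have $g_0=\int Z\,dF+\mu$ and $\mathcal E(g)=\|g-g_0\|^2$. Given $Z$, the two means differ by a Gaussian shift of standardized size $1/\sigma$. The two-point testing bound completes the proof. $\square$

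### S4 Proof of Theorem 3

The inequality $b^*>b$ is equivalent to $(\beta-s)(r-s)>0$.

Write $\zeta=\bar\zeta+Y$ and $\zeta^*=\bar\zeta+Y^*$, where $\bar\zeta$ is the posterior mean. The centered Gaussian elements $Y,Y^*$ are independent, identically distributed, and independent of the data. Their covariance is given by
$$\operatorname{Var}\langle Y,f\rangle=\sup_{0\ne h\in\mathcal K}\frac{\langle f,h\rangle^2}{\|h\|_{\mathcal K}^2+n\|h\|_n^2/\sigma^2}.\tag{S8}$$

*Part (i).* We use the sampling inequality of Arcangéli et al. (2007, Theorem 4.1). For a finite set $A$ with sufficiently small fill distance $u$,
$$\|h\|^2\le C\Big\{u^p\sum_{x\in A}h(x)^2+u^{2r}\|h\|_{H^r}^2\Big\}.$$
Apply it to one design point chosen at random from each cell, and average. This gives $\|h\|^2\le C(\|h\|_n^2+\|h\|_{\mathcal K}^2/n)$. By (S8), $\operatorname{Var}\langle Y,f\rangle\le Ct^2\|f\|^2$, where $t=n^{-1/2}$.

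Let $\Pi(f)$ be a point of $\mathcal G$ nearest to $f$, and take $\Phi$ and $\xi\in E_J$ as in Lemma 2. The gradient of $\Phi$ along $E_J$ equals $P_J\Pi$ wherever it exists. Integration by parts therefore lets us define
$$T(f)=\mathbb E_\xi P_J\Pi(f+t\xi)=t^{-1}\mathbb E_\xi\{\xi\,\Phi(f+t\xi)\}.$$

We first compare $T(\zeta)$ with $P_Jg_0$. The point $g=\Pi(\zeta+t\xi)$ satisfies $\mathcal E(g)\le2t\langle\xi,g-g_0\rangle$. Hence
$$\mathbb E_\xi\mathcal E(g)\le\mathbb E_\xi\{4t\langle\xi,g-g_0\rangle-\mathcal E(g)\}\le4t^2d_J(\zeta).$$
By Proposition 1(i), $\|T(\zeta)-P_Jg_0\|\le\sqrt{12}\,t\,d_J(\zeta)$. The same bound holds for $\zeta^*$ and $g^*$, and $\zeta^*$ has the law of $\zeta$.

Next we compare $T(\zeta)$ with $T(\zeta^*)$. Put $\zeta_\varphi=\bar\zeta+Y\cos\varphi+Y^*\sin\varphi$. For each $\varphi$, this has the law of $\zeta$. Its derivative $\dot\zeta_\varphi$ is independent of $\zeta_\varphi$ and has the law of $Y$. The function $\varphi\mapsto\Phi(\zeta_\varphi+t\xi)$ is Lipschitz, with derivative $\langle\Pi(\zeta_\varphi+t\xi),\dot\zeta_\varphi\rangle$ almost everywhere. By Fubini's theorem,
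$$T(\zeta^*)-T(\zeta)=\int_0^{\pi/2}D(\zeta_\varphi)\dot\zeta_\varphi\,d\varphi,\qquad D(f)h=t^{-1}\mathbb E_\xi\{\xi\,\langle\Pi(f+t\xi),h\rangle\}.$$

On $E_J$, the operator $D(f)$ is the Hessian of the convex function $S_{t^2}\Phi$. Its Hilbert–Schmidt norm there is at most its trace. By (S2), the trace has expectation at most $w_J$ at $f=\zeta$. On the orthogonal complement, Bessel's inequality for the coordinates of $\xi$ gives
$$\|D(f)P_J^\perp\|_{\mathrm{HS}}^2\le t^{-2}\mathbb E_\xi\|P_J^\perp\Pi(f+t\xi)\|^2\le Ct^{-2}J^{-2\beta/p}.$$
Independence and the variance bound for $Y$ now yield
$$\mathbb E\|T(\zeta^*)-T(\zeta)\|\le Ct\,\mathbb E\|D(\zeta)\|_{\mathrm{HS}}\le C(tw_J+J^{-\beta/p}).$$

Finally, $\|P_J^\perp(g^*-g_0)\|\le CJ^{-\beta/p}$. By Lemma 2, (S3) and Markov's inequality, with probability at least $1-\gamma$,
$$\|g^*-g_0\|\le C\{n^{-1/2}J^{(r-s)/p}+J^{-\beta/p}\}.$$
The choice $J=n^{pb^*/\beta}$ proves (i).

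*Part (ii).* Use one block from Section S3, at scale $J=\Lambda n^{pb^*/\beta}=o(n^{p/(2r)})$. Let $\kappa=c_1J^{-\beta/p}$, draw $A_0,A_1$ as in Lemma 3, and set $\mathcal G=\{\kappa\phi_v:v\in A_0\cup A_1\}$.

For separated samples, distinct members of $\mathcal G$ are at least $\kappa$ apart. Given the data, $g_0$ and $g^*$ are identically distributed. So every estimator satisfies
$$\Pr(\|\tilde g-g_0\|\ge\kappa/2)\ge\tfrac12\Pr(g^*\ne g_0).$$
It suffices to bound the right side below on average over the samples.

Let $z$ and $z^*$ be the coefficient vectors of $\zeta$ and $\zeta^*$. Write $z^*=\lambda z/|z|+z^\perp$, with $z^\perp$ orthogonal to $z$. By (S4) and (S7),
$$\|\phi_v\|_{\mathcal K}^2+n\|\phi_v\|_n^2/\sigma^2\le Cn|v|^2 .$$
Taking $h=f=\phi_v$ in (S8) shows that, given $\zeta$ and the data, $z^*$ is Gaussian with covariance at least $c/n$ times the identity. By Anderson's inequality, $|z^\perp|\ge c(m/n)^{1/2}$ with probability tending to one. By (S7), $|\lambda|\le|z^*|\le C\sqrt m\,J^{-r/p}$ with probability at least $0.99$.

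Consider the two maximizers of $v^\intercal z$, over $A_0$ and over $A_1$. Call the better one $v_+$ and the other $v_-$, so that $g_0=\kappa\phi_{v_+}$. By Lemma 3 and the bounds just given, the following hold together with probability at least $0.96$:
$$\frac{|\lambda|\,|(v_+-v_-)^\intercal z|}{|z|}\le CJ^{-(r+\beta-s)/p},\qquad |z^\perp|\ge c(m/n)^{1/2},\qquad \frac{|v_\pm^\intercal z|}{|z|}\le\frac12 .$$

Condition on $z$, $z^*$ and all the values $v^\intercal z$. The components of $v_+$ and $v_-$ orthogonal to $z$ then have independent uniform directions. On the event above, their lengths are at least $1/2$. So for large $m$, with conditional probability at least $1/8$,
$$v_+^\intercal z^\perp\le0,\qquad v_-^\intercal z^\perp\ge|z^\perp|/(4\sqrt m)\ge cn^{-1/2}.$$
Since $J^{-(r+\beta-s)/p}=\Lambda^{-(r+\beta-s)/p}n^{-1/2}$, a large $\Lambda$ makes these inequalities imply $v_-^\intercal z^*>v_+^\intercal z^*$. Then $g^*\ne g_0$.

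The samples are separated with probability tending to one. Some separated realization therefore has $\Pr(g^*\ne g_0)\ge0.1$. As $\kappa\asymp n^{-b^*}$, this proves (ii). $\square$
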